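# How Smooth Must the Covariate Density Be? Minimax Rates for the Coefficients of an Optimal Linear Treatment Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Wang (2021) estimate the coefficients of an optimal linear treatment regime at rates approaching $n^{-b/(2b+1)}$, assuming $b$ derivatives for the treatment effect and $b-1$ for the covariate density. We study how far the second assumption can be weakened. We consider a randomized trial with $d\ge2$ continuous covariates whose density is bounded above and below, and a treatment effect that changes sign with nonzero slope across a hyperplane. If smoothness is assumed only along the index, the assumption cannot be weakened. If the effect is $b$-Hölder in all covariates, $b>1$, and the density has no smoothness, the minimax rate is
$$n^{-\min\{b/(2b+1),\ (d+b-1)/(3d)\}+o(1)}.$$
Thus density smoothness is unnecessary when $d<2b+1$, and the cube-root rate is beaten in every dimension. For $b\ge2$ and $d>2b+1$, a $\gamma$-Hölder density permits the rate $n^{-b/(2b+1)}$ if and only if $\gamma\ge(b-1)(d-2b-1)/(d+2)$. We also find the exact rate on an interval below this threshold. For the remaining small positive $\gamma$, our bounds on the exponent differ by at most $1/36$.

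## 1. Introduction

Linear treatment regimes are popular in medicine and public policy because their coefficients show how each covariate enters the decision. The precision with which these coefficients can be estimated governs both the length of confidence intervals and the loss from using an estimated regime.

Maximizing an empirical value function (Zhang et al., 2012) gives the rate $n^{-1/3}$ (Kim and Pollard, 1990; Wang et al., 2018). Wu and Wang (2021) smooth this criterion, as Horowitz (1992) did for binary choice, and obtain rates approaching $n^{-b/(2b+1)}$ together with valid bootstrap intervals. Crippa (2024) studies the regret of smoothed threshold rules. Horowitz (1993) and Feng, Ning and Zhao (2022) prove minimax lower bounds for related models. Gao, Xu and Xu (2022) analyze a two-stage estimator whose rate depends on the dimension.

The faster rate of Wu and Wang rests on two smoothness conditions. Their (A5) requires $b$ derivatives of the treatment effect along the index, and their (A4) requires $b-1$ derivatives of the conditional density of the index. The second condition concerns who entered the trial. Eligibility cutoffs and the pooling of sites can violate it even when the effect is very smooth.

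This paper determines when such a condition is needed. Throughout, treatment is randomized, the density is bounded above and below, and the effect crosses zero transversally on a hyperplane. With smoothness only along the index, all $b-1$ derivatives of the density are needed. With an effect that is $b$-smooth in all $d$ covariates, none are needed if $d<2b+1$. In higher dimensions, a density with no smoothness gives the minimax exponent $1/3+(b-1)/(3d)$. For $b\ge2$ we find the exact joint smoothness of the density that restores the exponent $b/(2b+1)$.

The role of design smoothness has been studied for other targets by Robins et al. (2008) and Kennedy et al. (2024). The closest recent works are Aronow and Lopatto (2026), on variance estimation, and Hou and Li (2026), on pointwise treatment effects. Both obtain lower bounds that exploit a rough design, and we follow that general strategy. Our problem has an additional structure: the regression function vanishes on an entire hyperplane. This creates two different length scales and leads to rates that, to our knowledge, are new.

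Section 2 introduces the estimator, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the conditions and all proofs.

## 2. Proposed Methods

### 2.1 Problem Setup

We observe $n$ independent copies of $(x,A,Y)$. The treatment $A$ is Bernoulli$(1/2)$ and independent of $(x,Y_0^*,Y_1^*)$, and $Y=Y_A^*$. The covariates $x=(x_1,v)$ lie in $\mathcal X=[-2,2]\times[0,1]^{d-1}$, with $d\ge2$, and have density $f$. Put
$$R=2(2A-1)Y,\qquad \tau(x)=E(Y_1^*-Y_0^*\mid x)=E(R\mid x).$$

Let $\tilde x=(1,v^T)^T$. We consider the regimes $I(x_1+\tilde x^T\theta>0)$ with $\theta\in\Theta=\{\|\theta\|_1\le1\}$, and write $V(\theta)$ for their values. We assume that
$$\tau(x)=(x_1+\tilde x^T\theta_0)\,g(x),\tag{1}$$
where $g$ and $f$ are bounded above and below by positive constants, and that $Y$ has a bounded conditional second moment. Then $\theta_0$ indexes the optimal regime.

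We compare two models, defined precisely in Appendix A.

- In $\mathcal P_{b,\gamma}$, the effect $\tau$ is $b$-Hölder and the density $f$ is $\gamma$-Hölder on $\mathcal X$.
- In $\mathcal P^{1}_{b,\gamma}$, this smoothness is required only in $x_1$, for each fixed $v$. This is the type of smoothness used by Wu and Wang.

When $\gamma=0$, no smoothness is imposed on $f$. The minimax risk is
$$\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\big(E_P\|\hat\theta-\theta_0\|^2\big)^{1/2}.$$

### 2.2 Challenges Caused by a Rough Density

Fix $\theta\in\Theta$ and use the coordinates $(t,v)$, where $t=x_1+\tilde x^T\theta$. The gradient of a smoothed value function is a sample mean of $K_w(t)\tilde xR$, with $K_w(t)=w^{-1}K(t/w)$. The vanishing moments of $K$ act on the product $\tau f$. When $f$ is rough, they give no improvement on a bias bound of order $w$. Balancing this against the standard deviation $(nw)^{-1/2}$ returns the cube-root rate.

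One could instead fit $\tau$ locally and integrate the fit along the boundary. Local least squares needs cubes of side at least $n^{-1/d}$, which gives a bias bound of order $n^{-b/d}$.

We use a local fit only to move each observation a distance at most $w$, onto the boundary. Only the error in the fitted slope then matters, and it is multiplied by $w$. Balancing $wn^{-(b-1)/d}$ against $(nw)^{-1/2}$ gives the exponent $(d+b-1)/(3d)$.

### 2.3 A Slope-corrected Score

For the construction we may assume $\gamma\le b-1$. Let $\ell=\lceil b\rceil-1$. If $\gamma=0$, let $K$ be the indicator of $[0,1]$. Otherwise, let $K$ be a bounded function on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,2\ell$. The target score is
$$\Psi(\theta)=E\{K_w(t)\,\tilde x\,\tau(0,v)\}.$$

Choose $w\le\delta\le h\le1$, with $\delta$ and $h$ powers of $1/2$. Tile the layer $\{0\le t\le h\}$ by cubes $Q$ of side $h$, and the layer $\{0\le t\le\delta\}$ by cubes $I$ of side $\delta$. Let $\Pi_I$ be the projection in $L^2(I)$ onto polynomials of degree at most $\ell$. Its kernel $\Pi_I(x,x')$ is zero for $x'\notin I$.

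We use three independent blocks of $m$ observations, in the spirit of the cross-fitting of Newey and Robins (2018).

1. From the first block, fit a least squares polynomial $p_Q$ of degree $\ell$ to $R$ on each $Q$.
2. Let $N_Q$ be the number of second-block observations in $Q$. For $x\in I\subset Q$, set
$$\hat\tau(x)=p_Q(x)+\frac{h^d}{N_Q}\sum_{i\in\text{block 2}}\Pi_I(x,x_i)\{R_i-p_Q(x_i)\}.$$
3. Compute
$$\hat\Psi(\theta)=\frac1m\sum_{i\in\text{block 3}}K_w(t_i)\,\tilde x_i\,\{R_i-\hat\tau(t_i,v_i)+\hat\tau(0,v_i)\}.\tag{2}$$

Let $\mathcal E$ be the following event, for suitable constants $c$ and $C$. For every $Q$, we have $N_Q\ge cmh^d$, and the first-block Gram matrix of the monomials rescaled to $Q$ has eigenvalues in $[cmh^d,Cmh^d]$. Outside $\mathcal E$ we set $\hat\tau=0$.

### 2.4 A Projected Iteration

By (1),
$$\Psi(\theta)=J(\theta)(\theta_0-\theta),\qquad J(\theta)=\int\tilde x\tilde x^Tg(0,v)\Big\{\int K_w(t)f(t,v)\,dt\Big\}dv.\tag{3}$$
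For small $w$, the matrix $J(\theta)$ is uniformly positive definite on $\Theta$. Neither a pilot estimator nor a nonconvex search is therefore required. Starting anywhere in $\Theta$, iterate
$$\theta^{(j+1)}=\operatorname{Proj}_\Theta\{\theta^{(j)}+c_1\hat\Psi(\theta^{(j)})\}.$$
Step $j$ uses three fresh blocks of size $m_j=\lceil m_0(1+c_2)^j\rceil$. Here $c_1,c_2$ are small constants and $m_0$ is a large constant. The estimator $\hat\theta$ is the last iterate before the sample is exhausted. The bandwidths are given in Appendix B.

## 3. Statistical Properties

All results assume (C1)–(C3) of Appendix A, with a fixed and sufficiently large bound $M$. They hold for all sufficiently large $n$.

### 3.1 Rates without Smoothness of the Density

When smoothness is available only along the index, the order $b-1$ in Wu and Wang's (A4) cannot be reduced.

**Theorem 1.** *Let $b>1$, $\gamma\ge0$ and $b'=\min(b,1+\gamma)$. Then $\mathcal R_n(\mathcal P^1_{b,\gamma})\asymp n^{-b'/(2b'+1)}$.*

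Smoothness of the effect in the other covariates changes the answer.

**Theorem 2.** *Let $b>1$.*

*(1) If $d<2b+1$, then $\mathcal R_n(\mathcal P_{b,0})\asymp n^{-b/(2b+1)}$.*

*(2) If $d\ge2b+1$, then for every $\eta>0$,*
$$c_\eta\, n^{-(d+b-1)/(3d)-\eta}\le\mathcal R_n(\mathcal P_{b,0})\le C\,n^{-(d+b-1)/(3d)}\log n.$$

**Remark 1.** For $d>2b+1$, this exponent exceeds both $1/3$ and $b/d$, the exponents suggested by the two simpler methods in Section 2.2. The lower bound uses a random design that makes a smooth treatment effect imitate a rough one at the observed covariates.

### 3.2 The Smoothness Threshold

Put $s=b-1$ and $\bar\gamma=\min(\gamma,1)$, and define
$$\Delta_0=\frac{b}{d(b-\bar\gamma)},\qquad \Delta_1=\frac{5+2\gamma}{(3+2\gamma)(d+2)+4s},\qquad r_i=\frac{1+\gamma+s\Delta_i}{3+2\gamma}.$$
In particular,
$$r_1=\frac{(1+\gamma)(d+2)+3(b-1)}{(3+2\gamma)(d+2)+4(b-1)}.$$

**Theorem 3.** *Let $b\ge2$ and $d>2b+1$, and set*
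$$\gamma^*=\frac{(b-1)(d-2b-1)}{d+2}.$$

*(1) $\mathcal R_n(\mathcal P_{b,\gamma})\asymp n^{-b/(2b+1)}$ if and only if $\gamma\ge\gamma^*$.*

*(2) If $\gamma<\gamma^*$, then $r_1<b/(2b+1)$ and*
$$c\,n^{-r_1}\le\mathcal R_n(\mathcal P_{b,\gamma})\le C\,n^{-\min(r_0,r_1)}\log n.$$
*The two exponents differ by at most $1/36$.*

*(3) The equation $\Delta_0=\Delta_1$ has a unique solution $\gamma_0\in(0,\gamma^*)$. For $\gamma_0<\gamma\le\gamma^*$, we have $\mathcal R_n(\mathcal P_{b,\gamma})\asymp n^{-r_1}$.*

**Remark 2.** The threshold $\gamma^*$ is strictly below $b-1$ and increases to $b-1$ as $d\to\infty$. For $b=2$, the rate $n^{-2/5}$ requires no density smoothness with four covariates. It requires $\gamma\ge1/8$ with six and $\gamma\ge5/12$ with ten.

**Corollary 1.** *Under their respective assumptions, the bounds in Theorems 1–3 also hold for the minimax expected length of confidence intervals for the intercept with uniform coverage $1-\alpha$, where $0<\alpha<1/2$. The minimax regret $E\{V(\theta_0)-V(\hat\theta)\}$, over estimators in $\Theta$, is of order $\mathcal R_n^2$.*

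## 4. Discussions

### 4.1 What Remains Open

We have not found the exact exponent for $0<\gamma<\gamma_0$. Theorem 2(2) determines the exponent at $\gamma=0$ but leaves a subpolynomial factor unresolved.

### 4.2 On the Assumptions

Condition (1) makes the unrestricted optimal rule linear. Together with the lower bound on $f$, it is stronger than the identification conditions of Wu and Wang. These restrictions strengthen our lower bounds and limit our upper bounds.

The estimator uses $b$, $\gamma$ and $M$. The intervals in Corollary 1 come from risk bounds, and we make no claim about the bootstrap.

## Appendix A. Regularity Conditions and Useful Lemmas

For $a>0$, the $C^a$ norm bounds the derivatives through order $\lceil a\rceil-1$ and the Hölder seminorm of exponent $a-\lceil a\rceil+1$ of the highest derivatives.

**(C1)** $E(Y^2\mid x,A)\le M$.

**(C2)** Equation (1) holds with $\theta_0\in\Theta$ and $M^{-1}\le g\le M$. Also $\|\tau\|_{C^b}\le M$.

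**(C3)** $M^{-1}\le f\le M$. If $\gamma>0$, then $\|f\|_{C^\gamma}\le M$.

These conditions define $\mathcal P_{b,\gamma}$. For $\mathcal P^1_{b,\gamma}$, the norms are taken in $x_1$, uniformly in $v$. We fix $M\ge M_0(b,\gamma,d)$. Constants $c,C$ may change between occurrences, and $\|\cdot\|_2$ denotes the root mean square.

**Lemma A1.** *Let $\gamma\le b-1$, $m^{-1}\le w\le\delta\le h\le1$ and $mh^d\ge\log^2m$. Uniformly over $\Theta$ and $\mathcal P_{b,\gamma}$,*
$$\|\hat\Psi-\Psi\|_2\le C\Big[w^b+w^{1+\gamma}\big(\delta^{s}+\delta^{\bar\gamma-1}h^b\big)+(mw)^{-1/2}\Big(1+\frac{w^2}{m\delta^{d+2}}\Big)^{1/2}\Big].$$
*If (2) is computed with $\hat\tau=0$, the bound $C\{w^b+w^{1+\gamma}+(mw)^{-1/2}\}$ holds over $\mathcal P^1_{b,\gamma}$.*

**Lemma A2.** *Suppose that $w\to0$ as $m\to\infty$ and that $\sup_\theta\|\hat\Psi-\Psi\|_2\le Cm^{-r}\log^\lambda m$, where $0<r\le1/2$ and $\lambda\ge0$. Then $\|\hat\theta-\theta_0\|_2\le Cn^{-r}\log^\lambda n$.*

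Call a sequence $\varepsilon_n$ *undetectable in $\mathcal P$* if the following holds for every $\kappa>0$, some $c>0$ and all large $n$. There are two priors on $\mathcal P$, each with a constant intercept, such that the intercepts differ by at least $c\varepsilon_n$ and the mixture laws of the sample are within $\kappa$ in total variation.

**Lemma A3.** *Let $b>1$. The following sequences are undetectable:*

*(a) $n^{-b/(2b+1)}$, in both models;*

*(b) $n^{-r_1}$, in $\mathcal P_{b,\gamma}$, if $d>2b+1$ and $\gamma\le\gamma^*$;*

*(c) $n^{-(1+\gamma)/(3+2\gamma)}$, in $\mathcal P^1_{b,\gamma}$.*

**Lemma A4.** *If $b>1$ and $d>2b+1$, then $n^{-(d+s)/(3d)-\eta}$ is undetectable in $\mathcal P_{b,0}$ for every $\eta>0$.*

## Appendix B. Proof of Theorems 1–3 and Corollary 1

Put $D=2b+1$ and $\omega_1=1-2r_1$. Direct calculation gives
$$(3+2\gamma)\omega_1+2s\Delta_1=1,\qquad(d+2)\Delta_1=1+2\omega_1,\tag{4}$$
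$$\frac{d\Delta_1-1}{2}=\omega_1-\Delta_1=\frac{d-D-2\gamma}{(3+2\gamma)(d+2)+4s}.\tag{5}$$
Moreover, $r_1-b/D$ has the sign of $\gamma(d+2)-s(d-D)$. If $d>D$ and $\gamma\le\gamma^*$, then (5) is positive, because $2s<d+2$.

**Lower bounds.** Le Cam's testing inequality shows that an undetectable sequence bounds $\mathcal R_n$ from below, up to a constant. Lemmas A3 and A4 therefore give all the stated lower bounds. The case $d=D$ of Theorem 2 uses Lemma A3(a).

**A general upper bound.** Let $r=\min(b/D,r_0,r_1)$, $\omega=1-2r$ and $\Delta=\min(\Delta_0,\Delta_1,\omega)$. Take
$$w=m^{-\omega},\qquad\delta\asymp m^{-\Delta},\qquad h\asymp\max\{\delta,(m^{-1}\log^2m)^{1/d}\},$$
rounding $\delta$ and $h$ upward. We check each term in Lemma A1.

- Since $r\le b/D$, we have $w^b\le m^{-r}=(mw)^{-1/2}$.
- Since $\omega\ge\omega_1$ and $\Delta\le\Delta_1$, (4) gives $w^2/(m\delta^{d+2})\le C$.
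- If $\Delta=\omega$, then $w^{1+\gamma}\delta^s\le Cw^b$. If $\Delta=\Delta_i$, then $r\le r_i$ gives $w^{1+\gamma}\delta^s\le Cm^{-r}$.
- Since $\Delta\le\Delta_0$, we have $\delta^{\bar\gamma-1}h^b\le C\delta^s\log^{2b/d}m$. The logarithm can be omitted if $\Delta<\Delta_0$.

By Lemma A2,
$$\mathcal R_n(\mathcal P_{b,\gamma})\le Cn^{-r}\log^{2b/d}n,\quad\text{with no logarithm if }\min(\Delta_1,\omega)<\Delta_0.\tag{6}$$

**Proof of Theorem 1.** Reduce to $\gamma\le b-1$ by inclusion of Hölder classes. Apply Lemmas A1 and A2 with $\hat\tau=0$ and $w=m^{-1/(2b'+1)}$. ∎

**Proof of Theorem 2.** Here $\Delta_0=1/d$ and $r_0=(d+s)/(3d)$. If $d<D$, then $r=b/D$ and $\omega=1/D<\Delta_0$. If $d\ge D$, then $r_0\le b/D$, and (5) gives $r_0\le r_1$. Apply (6). ∎

**Proof of Theorem 3.** As functions of $\gamma$, $\Delta_0$ is nondecreasing and $\Delta_1$ is strictly decreasing, because $d+2>2s$. At $\gamma=0$, (5) gives $\Delta_1>\Delta_0$.

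Now take $\gamma=\gamma^*$ and put $y=(d-D)/(d+2)$. Then $\omega_1=1/D$ and $d\Delta_1=1+2y/D$. Since $b\ge2$, we have $\bar\gamma=\min(sy,1)\ge y$. Hence
$$\Delta_1/\Delta_0\le(1+2y/D)(1-y/b)<1.$$
This proves that $\gamma_0$ exists and is unique. Part (3) follows from (6).

For $\gamma\ge\gamma^*$, use the upper bound at $\gamma^*$ and inclusion of Hölder classes. For $\gamma<\gamma^*$, we have $r_1<b/D$. These facts and the lower bounds prove (1).

The upper bound in (2) is (6). Finally, by (5),
$$r_1-r_0\le\frac s3\Big(\Delta_1-\frac1d\Big)\le\frac{2s(d-2s)}{9d^2}\le\frac1{36}.\qquad∎$$

**Proof of Corollary 1.** Chebyshev's inequality turns each risk bound into an interval with uniform coverage. Conversely, such an interval contains both intercepts with probability at least $1-2\alpha-\kappa$ under either mixture. This gives the lower bounds on length.

The regret is the integral of $|\tau|f$ between the two hyperplanes. By (1), it is of order $\int\{\tilde x^T(\theta-\theta_0)\}^2dv\asymp\|\theta-\theta_0\|^2$. ∎

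## Appendix C. Proof of the Lemmas

### Proof of Lemma A1

The change to $(t,v)$ has Jacobian one and changes Hölder norms by a bounded factor. The layer $\{0\le t\le1\}$ lies in $\mathcal X$. Define
$$\Lambda(\phi)=\iint K_w(t)\,\tilde x\,f(t,v)\{\phi(t,v)-\phi(0,v)\}\,dt\,dv.$$
Given the first two blocks, $\hat\Psi-\Psi$ has mean $\Lambda(\tau-\hat\tau)$.

Suppose that $\phi(\cdot,v)$ is a polynomial of degree at most $\ell$ on $[0,w]$ for every $v$. Then
$$\|\Lambda(\phi)\|\le Cw^{1+\gamma}\int\sup_{0\le t\le w}|\partial_t\phi(t,v)|\,dv.\tag{7}$$
This is immediate for $\gamma=0$. For $\gamma>0$, subtract from $f$ its Taylor polynomial in $t$. The product of that polynomial with $\phi(t,v)-\phi(0,v)$ has no constant term and degree at most $2\ell$, so $K$ annihilates it.

Replacing $\tau$ by its Taylor polynomial in $t$ changes it by $O(w^b)$ and its derivative by $O(w^{s})$. Thus, for the same $\phi$,
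$$\|\Lambda(\tau-\phi)\|\le C\Big\{w^b+w^{1+\gamma}\sup_{0\le t\le w,\ v}|\partial_t(\tau-\phi)|\Big\}.\tag{8}$$
Taking $\phi=0$, and noting that the variance is then $O\{(mw)^{-1}\}$, proves the last assertion of the lemma.

Bernstein's inequality gives $P(\mathcal E^c)\le Cm\exp(-c\log^2m)$, so $\mathcal E^c$ contributes negligibly. Condition on the first-block covariates and on which cube $Q$, if any, contains each second-block observation. Suppose that $\mathcal E$ holds.

Write $p_Q=\bar p_Q+\tilde p_Q$, where $\bar p_Q$ is the conditional mean. The $\tilde p_Q$ are independent and centered. Least squares reproduces the Taylor polynomial of $\tau$. Equivalence of norms on polynomials therefore gives, for $e=\tau-\bar p_Q$,
$$\sup_Q|e|\le Ch^b,\qquad\sup_Q\|\nabla e\|\le Ch^s,\qquad E\sup_Q|\tilde p_Q|^2\le C/(mh^d).$$

Let $f_Q$ be the average of $f$ on $Q$, and let $\rho=1-f/f_Q$. The second-block points in $Q$ are independent with density $f/(h^df_Q)$. Hence, on $I\subset Q$,
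$$\tau-\hat\tau=\{\tau-\Pi_I\tau+\Pi_I(\rho e)\}-\Pi_I(\rho\tilde p_Q)-\nu,\tag{9}$$
where $\nu$ is centered given the first block. We bound $\Lambda$ on each of these three terms.

*First term.* Write $\operatorname{osc}_I$ for the oscillation on $I$. We have $\|\nabla(\tau-\Pi_I\tau)\|\le C\delta^s$ and $\|\nabla\Pi_I\phi\|\le C\delta^{-1}\operatorname{osc}_I\phi$. Also
$$\operatorname{osc}_I(\rho e)\le C(\delta^{\bar\gamma}h^b+h^{\bar\gamma}\delta h^s)\le C\delta^{\bar\gamma}h^b.$$
Now (8) gives the bias terms in the lemma.

*Second term.* By (7), each $Q$ contributes at most $Ch^{d-1}(w/\delta)\sup_Q|\tilde p_Q|$. These contributions are independent and centered. Their sum has second moment at most $C(w/\delta)^2/(mh)\le C/(mw)$.

*Third term.* We have $|\Pi_I(x,x')|\le C\delta^{-d}$. By (7), a second-block observation contributes, before centering, at most $C(h^d/N_Q)w\delta^{-2}|R-p_Q|$. It contributes only if $t\le\delta$, which has conditional probability $O(\delta/h)$. Summing the variances gives
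$$E\|\Lambda(\nu)\|^2\le Cw^2/(m\delta^3)\le C/(mw).$$

It remains to bound the variance from the third block. The bound on $\Pi_I$ gives $E\sup_I|\hat\tau|^2\le C\{1+(m\delta^d)^{-1}\}$. For $t\le w$,
$$|\hat\tau(t,v)-\hat\tau(0,v)|\le C(w/\delta)\sup_I|\hat\tau|.$$
The expected conditional variance of (2) is therefore at most $C(mw)^{-1}\{1+w^2/(m\delta^{d+2})\}$. ∎

### Proof of Lemma A2

For $\gamma=0$, the inner integral in (3) lies in $[M^{-1},M]$. For $\gamma>0$, it equals $f(0,v)+o(1)$ uniformly. Thus the symmetric matrix $J(\theta)$ has eigenvalues in $[c,C]$ once $m_0$ is large.

Choose $c_1,c_2$ so that $\|\mathrm{Id}-c_1J(\theta)\|\le1-c_2$. Projection is a contraction and each step uses fresh data, so
$$\|\theta^{(j+1)}-\theta_0\|_2\le(1-c_2)\|\theta^{(j)}-\theta_0\|_2+Cm_j^{-r}\log^\lambda m_j.$$
Since $(1-c_2)(1+c_2)^r<1$, iteration gives a convergent geometric sum. The last block has size of order $n$. ∎

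### Conventions for the lower bounds

Write $z=x_1$. Take $Y_1^*=-Y_0^*\in\{-1/2,1/2\}$. The data then reduce to $(x,R)$, with $R=\pm1$ and $E(R\mid x)=\tau(x)$. Let $\psi$ be smooth and even, with $0\le\psi\le1$, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$.

All effects below have the form $\{z-e\,\psi^2(z/\delta)\}G(x)/8$, where $e$ is a constant with $|e|\le\delta^b/4$. The factor $G$ lies in $[1/2,2]$ and equals one for $|z|>3\delta$. Such an effect satisfies (1) with $\theta_0=(-e,0,\dots,0)$, and $|\tau|\le1/2$. Its $C^b$ norm is bounded if the derivatives of $G-1$ of each order $j\le\lceil b\rceil$ are $O(\delta^{s-j})$.

We use two standard facts. Squared Hellinger distance is subadditive over products. For two laws on $\{\pm1\}$ with means in $[-1/2,1/2]$, it is at most a constant times the squared difference of the means.

### Proof of Lemma A3

**(a)** This is the usual two-point argument, as in Horowitz (1993). Take $f$ uniform, $G=1$, $\delta=n^{-1/D}$ and $e=\pm a\delta^b$. The squared Hellinger distance is at most $Ca^2n\delta^{2b+1}=Ca^2$. Choose $a$ small.

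**(b)** We couple two functions through common signs, as in Robins et al. (2009). We then condition on sparse clusters of covariates, as in Shen et al. (2020).

Set $w=n^{-\omega_1}$ and $\delta=n^{-\Delta_1}$. By (5), $w/\delta\to0$ and $n\delta^d\to0$. Choose a smooth $\varphi$ supported in $(-1,1)^{d-1}$ with $\sum_{j\in\mathbb Z^{d-1}}\varphi^2(\cdot-j)=1$. For independent uniform signs $u_j$, put
$$U(v)=\sum_ju_j\varphi(v/\delta-j).$$
Then $U$ is bounded, $EU=0$ and $EU^2=1$.

Let $\chi$ be smooth and odd, with $\chi(y)=1/y$ for $|y|\ge1$. For a small $a>0$, put $\varepsilon=a^2w^{1+\gamma}\delta^s=a^2n^{-r_1}$. For $\sigma=\pm1$, abbreviating $\psi(z/\delta)$ to $\psi$, define
$$4f=1+aw^\gamma\chi(z/w)\psi U,\qquad 8\tau_\sigma=(z-\sigma\varepsilon\psi^2)(1+\sigma a\delta^s\psi U).$$
Oddness gives $\int f=1$. The derivatives of $4f-1$ of order $j$ are $O(aw^{\gamma-j})$, so these laws belong to $\mathcal P_{b,\gamma}$. The covariates have the same joint law under both mixtures.

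Among the observations with $|z|\le\delta$, join two when $\|v-v'\|_\infty\le2\delta$. Different components involve disjoint sets of signs. Their responses are therefore independent given all covariates. The remaining responses do not depend on $\sigma$ or on the signs.

For an isolated observation, eight times the conditional mean of $R$ is
$$(z-\sigma\varepsilon\psi^2)\{1+\sigma(\varepsilon/w)\chi(z/w)\psi^2\}.$$
Its part that is odd in $\sigma$ equals $\sigma\varepsilon\psi^2\{(z/w)\chi(z/w)-1\}$, which vanishes for $|z|\ge w$. Isolated observations thus contribute at most $Cnw\varepsilon^2$ to the expected squared Hellinger distance.

For a component of size $N\ge2$, set
$$F(u)=\prod_i4f(x_i),\qquad L_\sigma(u)=\prod_i\{1+R_i\tau_\sigma(x_i)\}.$$
The conditional response probabilities are $2^{-N}E(FL_\sigma)/EF$. Both these probabilities and $EF$ are at least $c^N$.

Let $L(u)$ be $L_+(u)$ with the shift $\varepsilon\psi^2$ removed. Then $|L_\sigma(u)-L(\sigma u)|\le C^N\varepsilon$. By symmetry of the signs,
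$$E[F(u)\{L(u)-L(-u)\}]=E[\{F(u)-1\}\{L(u)-L(-u)\}].$$
Put $q_i=\min(1,w/|z_i|)$. We have
$$|F-1|\le C^Naw^\gamma\sum_iq_i,\qquad|L(u)-L(-u)|\le C^Na\delta^b,\qquad\varepsilon\le a^2w^\gamma\delta^bq_i.$$
The component's squared Hellinger distance is consequently at most $C^Na^4w^{2\gamma}\delta^{2b}\sum_iq_i^2$.

Given the signs, the covariates are independent with bounded density. A component contains one of $N^{N-2}$ spanning trees, and $\int\min(1,w^2/z^2)\,dz\le4w$. Hence the expected sum of $q_i^2$ over components of size $N$ is at most $C^Nnw(n\delta^d)^{N-1}$. Summing over $N$, the expected squared Hellinger distance is at most
$$Ca^4\,nw^{3+2\gamma}\delta^{2s}\big(1+n\delta^{d+2}/w^2\big)=2Ca^4,$$
by (4). Choose $a$ small.

**(c)** Use the construction in (b) with $\delta=1$ and $w=n^{-1/(3+2\gamma)}$, but take $U(v)=\sum_ju_j\varphi(n^3v-j)$. These laws belong to $\mathcal P^1_{b,\gamma}$. With probability tending to one, no two observations share a sign. Only the term $Cnw\varepsilon^2=Ca^4$ then remains. ∎

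### Proof of Lemma A4

It suffices to prove the claim with $\eta$ replaced by a fixed multiple of itself. Fix a small $\eta>0$ and an integer $k\ge2/\eta$. Take $1/\delta$ to be an integer, and set
$$\delta\asymp n^{-1/d-\eta},\qquad w=(n\delta^{2s})^{-1/3},\qquad\varepsilon=n^{-2\eta}w\delta^s.$$
Then $\varepsilon\asymp n^{-(d+s)/(3d)-(2+s/3)\eta}$ and $nw\varepsilon^2=n^{-4\eta}$. Since $d>D$ and $\eta$ is small, we have $n^{-1}\le w\le\delta$ and $\delta^{-(d-1)}\le n$. Constants may now depend on $\eta$.

Partition $\{|z|\le\delta\}$ into boxes $B$, each the product of $[-\delta,\delta]$ and a cube of side $\delta$. Let $B^+$ be the concentric threefold enlargement, intersected with $\mathcal X$.

Call the covariate sample *sparse* if every $B^+$ contains at most $k$ points. For any density bounded by $M$, sparsity fails with probability at most $n(Cn\delta^d)^{k+1}=o(1)$. We ignore the null event that two points share a coordinate.

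**Step 1: interpolation in one box.** Let $y(x)$ be the first coordinate of $v$, centered at $B$ and divided by $3\delta$. Thus $|y|\le1/2$ on $B^+$. Put
$$\xi(x)=-\varepsilon\psi^2(z/\delta)z^{-1}I(x\in B).$$
On $B$, multiplying $z$ by $1+\xi$ produces the shifted index $z-\varepsilon\psi^2(z/\delta)$. We shall imitate this multiplication at most observed points.

Choose a smooth even $\zeta\ge0$, supported in $\{1/2\le|y|\le2\}$, with $\sum_{j\ge0}\zeta(2^jy)=1$ for $0<|y|\le1$. For a configuration $X=(x_1,\dots,x_N)$ of points in $B^+$, with $1\le N\le k$, define
$$\lambda_i=\sum_{\mathbf j}I(2^{|\mathbf j|}w\le|z_i|)\prod_{l\ne i}\zeta\{2^{j_l}(y_i-y_l)\}.$$
The sum is over vectors $\mathbf j=(j_l)_{l\ne i}$ of nonnegative integers, and $|\mathbf j|=\sum_lj_l$. Then $0\le\lambda_i\le1$, and
$$\lambda_i=1\quad\text{whenever}\quad|z_i|\prod_{l\ne i}|y_i-y_l|\ge2^kw.\tag{10}$$

Define $c(X)\in\mathbb R^k$ by the Lagrange formula
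$$\sum_{a=0}^{k-1}c_a(X)y^a=\delta^{-s}\sum_i\xi(x_i)\lambda_i\prod_{l\ne i}\frac{y-y_l}{y_i-y_l}.$$
Each $c_a$ is symmetric in $X$. Let $\psi_B$ be a smooth cutoff at scale $\delta$, equal to one on $B$ and zero outside $B^+$. For $c\in\mathbb R^k$, put $G_c=1+\delta^s\psi_B\sum_ac_ay^a$. Then
$$G_{c(X)}(x_i)=1+\xi(x_i)\lambda_i.\tag{11}$$

**Step 2: the size of the coefficients.** For a function $H$ on $(B^+)^N$, let $\|H\|_*$ be the infimum of $\sum_\nu|a_\nu|$ over countable representations
$$H=\sum_\nu a_\nu\prod_{l=1}^N\phi_{\nu l}(x_l),$$
with measurable $|\phi_{\nu l}|\le1$. This norm is submultiplicative.

The function $\zeta(2^jy)/y$ is smooth, odd and supported in $(-\pi,\pi)$. By rescaling, its $\nu$th Fourier coefficient is $O\{(1+2^{-j}|\nu|)^{-2}\}$. Expanding $\sin\{\nu(y_i-y_l)\}$ into products gives
$$\Big\|\frac{\zeta\{2^j(y_i-y_l)\}}{y_i-y_l}\Big\|_*\le C2^j.$$

The function $\xi(x_i)I(2^{|\mathbf j|}w\le|z_i|)$ depends on one point and is bounded by $2^{-|\mathbf j|}\varepsilon/w$. It vanishes for all but $O(\log^kn)$ vectors $\mathbf j$. The coefficients of $\prod_{l\ne i}(y-y_l)$ have bounded norm. Therefore
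$$\|c_a\|_*\le C\delta^{-s}(\varepsilon/w)\log^kn=Cn^{-2\eta}\log^kn.\tag{12}$$

**Step 3: a signed measure that performs the interpolation.** Fix a small $\kappa>0$. Let $\mathcal F$ be the set of measurable functions $F$ with $|F-1|\le\kappa$ on $B^+$ and $F=1$ elsewhere.

We claim that every symmetric $H$ on $(B^+)^N$ with finite norm, $1\le N\le k$, has the following representation. There is a discrete signed measure $\mu_H$ on $\mathcal F$, of total variation at most $C\|H\|_*$, such that for all points in $B^+$,
$$\int\prod_{l=1}^{N'}F(x_l)\,d\mu_H=\begin{cases}H(x_1,\dots,x_N),&N'=N,\\0,&0\le N'\le k,\ N'\ne N.\end{cases}\tag{13}$$

To see this, take one product $\prod_l\phi_l(x_l)$ and set $F_t=t_0+\sum_{l=1}^Nt_l\phi_l$ on $B^+$. The polynomial $\prod_{l\le N'}F_t(x_l)$ is homogeneous of degree $N'$ in $t$. Its coefficient of the monomial $t_1\cdots t_N$ is zero unless $N'=N$. In that case it is $N!$ times the symmetrization of $\prod_l\phi_l(x_l)$.

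On polynomials of degree at most $k$, this coefficient is a fixed finite linear combination of values at points within $\ell_1$ distance $\kappa$ of $(1,0,\dots,0)$. At those points $F_t\in\mathcal F$. Dividing by $N!$ and summing over a representation of $H$ proves (13).

Monomials are linearly independent on $[-\kappa,\kappa]^k$. Hence, for each multi-index $\mathbf a$ with $|\mathbf a|\le k$, there is a finitely supported signed measure $\varpi_{\mathbf a}$ on this cube with
$$\int c^{\mathbf a'}d\varpi_{\mathbf a}=I(\mathbf a'=\mathbf a)\qquad(|\mathbf a'|\le k).$$

Sum the measures $\mu_H\otimes\varpi_{\mathbf a}$, with $H(X)=c(X)^{\mathbf a}$, over $1\le N\le k$ and $1\le|\mathbf a|\le k$. Let $\mu$ be the image of this sum under $(F,c)\mapsto(F,G_c)$. By (12), its total variation $p$ is at most $n^{-\eta}$ for large $n$.

For $S\subset\{1,\dots,N\}$, the product $\prod_{i\in S}G_c(x_i)$ is a polynomial in $c$ of degree at most $k$ with constant term one. Thus (11) and (13) give, for $0\le N\le k$,
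$$\int\prod_{l=1}^NF(x_l)\prod_{i\in S}G(x_i)\,d\mu=\prod_{i\in S}\{1+\xi(x_i)\lambda_i\}-1.\tag{14}$$

**Step 4: two priors.** Let $*$ denote convolution under pointwise multiplication of pairs $(F,G)$. Its identity $\iota$ is the unit mass at $(1,1)$. Define
$$\pi=\sum_{j=0}^k|\mu|^{*j},\qquad\pi^\circ=\pi*(\iota+\mu),\qquad\pi'=\pi^\circ+|\mu|^{*(k+1)}.$$
Since $\pi*\mu\ge-\pi*|\mu|$, the sum telescopes and gives $\pi'\ge\iota$. Both $\pi$ and $\pi'$ are therefore positive finite measures, supported on products of at most $k+1$ atoms of $\mu$.

Take product measures over the boxes, and now write $F=\prod_BF_B$ and $G=\prod_BG_B$. The enlarged boxes have bounded overlap. For small $\kappa$, both $F$ and $G$ lie in $[1/2,2]$, and $G$ meets the derivative bounds in our conventions with constants independent of $\eta$.

Use the covariate density $F/\int F$. The two priors are:

- **Prior 0:** proportional to $(\int F)^n\,d(\bigotimes_B\pi')$, with $\tau=zG/8$.
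- **Prior 1:** proportional to $(\int F)^n\,d(\bigotimes_B\pi)$, with $\tau=\{z-\varepsilon\psi^2(z/\delta)\}G/8$.

Both are supported on $\mathcal P_{b,0}$, and their intercepts differ by $\varepsilon$. The factor $(\int F)^n$ cancels the normalization of the density. The mixture densities are thus proportional to functions $L_0$ and $L_1$, obtained by integrating
$$\prod_{i=1}^nF(x_i)\frac{1+R_i\tau(x_i)}2$$
against $\bigotimes\pi'$ and $\bigotimes\pi$, respectively.

**Step 5: comparison of the mixtures.** Fix a sparse sample. Let $\tilde L$ be $L_0$ with $\pi'$ replaced by $\pi^\circ$. In each box,
$$\int\prod_iF_B(x_i)\,d|\mu|^{*(k+1)}\le2^kp^{k+1},\qquad\int\prod_iF_B(x_i)\,d\pi'\ge1.$$
Expanding $\bigotimes(\pi'-|\mu|^{*(k+1)})$ and summing over response vectors gives
$$\sum_R|L_0-\tilde L|\le\{(1+2^kp^{k+1})^n-1\}\sum_RL_0=o(1)\sum_RL_0,\tag{15}$$
uniformly over sparse samples.

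Next, expand the product over responses in $\tilde L$. Every resulting term has an integrand of the form in (14). These integrands are multiplicative in $(F,G)$, so their integrals factor under convolution. Recombining the terms yields
$$\tilde L=\int\prod_{i=1}^nF(x_i)\,\frac{1+R_i\{z_i-\varepsilon\lambda_i\psi^2(z_i/\delta)\}G(x_i)/8}{2}\ d\Big(\bigotimes_B\pi\Big).$$
Here $\lambda_i$ is computed in the box containing $x_i$, and we set $\lambda_i=1$ if $|z_i|>\delta$.

Thus $\tilde L\ge0$, and it has the same covariate marginal as $L_1$. Given the covariates, both are mixtures of product laws with the same mixing weights. The response means agree when $\lambda_i=1$ and otherwise differ by at most $\varepsilon$. By convexity, their conditional total variation distance is at most $C\varepsilon\sqrt T$, where $T=\#\{i:\lambda_i<1\}$.

By (10), for $|z_i|\le\delta$,
$$I(\lambda_i<1)\le C(w/\delta)^{1-\eta}\Big(\frac{|z_i|}{\delta}\prod_{l\ne i}|y_i-y_l|\Big)^{-(1-\eta)}.$$
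All these singularities are integrable. Given $F$, the covariates are independent with bounded density. Summing over the possible other points of the enlarged box gives, under Prior 1,
$$E\{T\,I(\text{sparse})\}\le Cn\delta\,(w/\delta)^{1-\eta}\sum_{N=1}^k(n\delta^d)^{N-1}\le Cn^{1+\eta}w.$$

After normalization on the set of sparse samples, the total variation distance between $\tilde L$ and $L_1$ is therefore at most
$$C(n^{1+\eta}w\varepsilon^2)^{1/2}=Cn^{-3\eta/2}.$$
By (15), the corresponding distance between $L_0$ and $\tilde L$ also tends to zero. Both mixtures give the sparse samples probability $1-o(1)$. Their total variation distance therefore tends to zero. ∎
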